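\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathcal{P}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{On the Refraction Law for Minimum-time Paths of Bounded Curvature:
A Proof by Rigid Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a particle whose speed and minimum turning radius are constant on
each of finitely many polygonal regions. Sanfelice, Yong and Frazzoli used a
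hybrid maximum principle to obtain a refraction law for minimum-time paths that
change region during a turn between two straight segments. We give a short
proof of this law from first principles. Sliding the turn along the boundary
gives its first equation, and rotating the turn about the crossing point gives
the second. Neither motion changes the time spent turning, so only the lengths
of two straight segments need to be differentiated. The same argument shows that
a straight crossing between regions of different speeds is perpendicular. We
assume that the path crosses at a smooth boundary point shared by just two
regions, and that the pieces involved touch no boundary elsewhere. The latter
condition is tacit in the original proof, and an example shows that the law can
fail without it.
\end{abstract}

\section{Introduction}

\subsection{Background}

Dubins \cite{Dubins} proved that a shortest planar path of bounded curvature,
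with given end points and end directions, is made of at most three pieces. Each
piece is a straight segment, written $\L$, or an arc of minimum radius, written
$\C$ ($\C^+$ if clockwise, $\C^-$ otherwise). Boissonnat, C\'er\'ezo and Leblond
\cite{BCL} later derived this result from Pontryagin's Maximum Principle. If the
curvature is unrestricted but the speed depends on the region, fastest paths
obey Snell's law, a fact used for motion planning in, e.g., \cite{AR}.

Sanfelice, Yong and Frazzoli \cite{SYF}, continuing \cite{SF}, let both the
speed and the minimum turning radius depend on the region. Their refraction law
\cite[Theorem 3.3]{SYF} has two equations. One is Snell's law for the segments
before and after a turn across a boundary. The other governs how the turn is
shared between the two regions. Their proof applies Sussmann's hybrid maximum
principle \cite{Sussmann}, finds the jump of the adjoint from an approximating
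cone, analyzes the singular arcs, and finally eliminates the adjoint using the
constancy of the Hamiltonian.

The closest work in method concerns shortest Dubins paths through given points
in a homogeneous plane. Goaoc, Kim and Lazard \cite{GKL} differentiated the
length of a $\C\L\C$ path with respect to its end directions. Kirszenblat, Ayala
and Rubinstein \cite[Theorem 2.3 and Proposition 8.1]{KAR}, developing a
mechanical model considered by those authors, expressed the first variation as
the force and torque of an elastic band wrapped around disks. A related force
balance appears in \cite{BFW}. The idea of reading optimality as a balance of
forces and torques belongs to this literature. Its formulas, weighted by the
inverse speeds, offer another route to the refraction law. On that route one
follows tangent points and arc lengths through a differentiable family of
$\C\L\C$ paths, and arcs of zero length need separate attention.

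\subsection{Contributions}

We prove the refraction law by moving the whole turn as a rigid body and
reconnecting it by straight segments. This creates four small corners, which are
harmless because rounding a corner shortens a path. The problem is thereby
reduced to Fermat's classical computation with two weighted distances. No
maximum principle, classification of Dubins paths or formula for their variation
is needed, and no result from the literature is invoked. Since the shape of the
turn is irrelevant to the variation, one lemma covers turning crossings,
straight crossings and several nonoptimal families. We do not revisit the
description of optimal paths inside a region in \cite[Theorem 3.2(a)--(c)]{SYF},
on which our proof does not depend.

As in \cite{SYF}, the crossing is at a smooth boundary point shared by two
regions. We also state one condition that is used but not stated there: the turn
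is not tangent to another edge of its regions. It holds automatically for two
half-planes, and we show that the theorem is false if it is omitted.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:results}
contains the complete proof and two consequences. Section~\ref{sec:validation},
which the proof does not need, compares the hypotheses with those of \cite{SYF}
and gives the counterexample.

\subsection{Notation}

Points are written $z=(x,y)$, with Euclidean norm $|\cdot|$ and inner product
$\langle\cdot,\cdot\rangle$. The segment from $a$ to $b$ is $[a,b]$, and the
interior of $S$ is $S^\circ$. Headings are measured clockwise from the vertical
axis. The unit vector with heading $\theta$ and the unit normal to its right are
\[
e(\theta)=(\sin\theta,\cos\theta),\qquad n(\theta)=(\cos\theta,-\sin\theta).
\]

\section{Problem Statement and Solution Approach}
\label{sec:problem}

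Let $\P\subset\mathbb{R}^2$ be the union of disjoint convex polygonal regions
$\P_1,\dots,\P_N$, possibly unbounded, with nonempty interiors. Region $\P_q$
has a speed $v_q>0$ and a minimum turning radius $r_q>0$. A path in $\P$ is
\emph{admissible} if $x,y,\theta$ are absolutely continuous and, while it is in
$\P_q$,
\begin{equation}\label{eq:dyn}
\dot x=v_q\sin\theta,\qquad \dot y=v_q\cos\theta,\qquad
\dot\theta=u,\qquad |u|\le v_q/r_q,
\end{equation}
with $u$ piecewise continuous. In geometric terms, the path is continuously
differentiable, its curvature in $\P_q$ is at most $1/r_q$, and each unit of
length in $\P_q$ takes time $1/v_q$.

\begin{problem}\label{prob}
Find necessary conditions for an admissible path $\X$ to take minimum time among
those with the same initial and final positions and velocity vectors.
\end{problem}

We study a few consecutive pieces of $\X$ around a point $O$ where it passes
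from $\P_p$ to $\P_{p'}$. Nothing is assumed about the rest of $\X$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(1)] Only $\P_p$ and $\P_{p'}$ meet at $O$, and their boundaries are
smooth there.
\item[(2)] The pieces under consideration lie in $\P_p^\circ$ before $O$ and in
$\P_{p'}^\circ$ after $O$.
\end{enumerate}
\end{assumption}

By (1), we may choose coordinates with origin $O$ so that, near $O$,
$\P_p^\circ$ is $\{y<0\}$ and $\P_{p'}^\circ$ is $\{y>0\}$. Headings are then
angles with the normal to the boundary. Let $\theta^*$ be the heading at $O$.
The crossing is \emph{transversal} if $\cos\theta^*\ne0$.

The crossing has type $\L$ if a single segment passes through $O$. It has type
$\L_p\C_{p-p'}\L_{p'}$ if it consists of four pieces of positive length: a
segment, an arc of radius $r_p$ ending at $O$, an arc of radius $r_{p'}$ turning
in the same sense, and another segment.

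Our approach is to perturb the path by the two basic rigid motions that keep the
crossing point on the boundary: translation along the $x$-axis and rotation
about $O$. Each gives one equation.

\section{Properties of Optimal Paths}
\label{sec:results}

\subsection{Necessary conditions for optimality}

On a segment with heading $\theta_q$, the number
$m_q:=\langle z,n(\theta_q)\rangle$ does not depend on the point $z$. It is the
signed distance from $O$ to the line of the segment.

\begin{lemma}\label{lem:balance}
Suppose a part of a minimum-time path $\X$ satisfies Assumption~\ref{ass},
begins with a segment of heading $\theta_p$, crosses transversally at $O$, and
ends with a segment of heading $\theta_{p'}$. Then
\begin{equation}\label{eq:balance}
\frac{\sin\theta_p}{v_p}=\frac{\sin\theta_{p'}}{v_{p'}},
\qquad
\frac{m_p}{v_p}=\frac{m_{p'}}{v_{p'}}.
\end{equation}
\end{lemma}

\begin{proof}
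In the order of travel, choose distinct points $a,b$ inside the first segment
and before $O$, and $c,d$ inside the last segment and after $O$. Let $\Y$ be the
part of $\X$ from $b$ to $c$. Let $g_\eps$ be either the translation by
$(\eps,0)$ or the counterclockwise rotation by $\eps$ about $O$, where $\eps$ is
small and of either sign.

The moved curve $g_\eps\Y$ lies in $\P_p^\circ$ before $g_\eps O$ and in
$\P_{p'}^\circ$ after it. On a fixed short subarc around $O$ this holds because,
by transversality, $y$ is still strictly increasing after the motion, and it
vanishes at $g_\eps O$. On the rest of $\Y$ it holds by compactness. Hence
$g_\eps\Y$ is admissible and takes exactly as long as $\Y$.

Replace the part of $\X$ from $a$ to $d$ by $[a,g_\eps b]$, $g_\eps\Y$ and
$[g_\eps c,d]$. This changes the travel time by $F(\eps)-F(0)$, where
\[
F(\eps)=\frac{|g_\eps b-a|}{v_p}+\frac{|d-g_\eps c|}{v_{p'}}.
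\]
The new path may have corners at $a$, $g_\eps b$, $g_\eps c$ and $d$. Each joins
two straight pieces in some $\P_q^\circ$, and its turning angle $\delta\ge0$
tends to zero with $\eps$. Round it by the arc of radius $r_q$ tangent to both
pieces. This alters the path only within distance $r_q\tan(\delta/2)$ of the
corner, so for small $\eps$ the result is admissible. It also costs no time,
since a length $2r_q\tan(\delta/2)$ is replaced by
$r_q\delta\le2r_q\tan(\delta/2)$.

Optimality of $\X$ therefore gives $F(\eps)\ge F(0)$, and so $F'(0)=0$. With
$w(z):=\frac{d}{d\eps}g_\eps z\big|_{\eps=0}$, this reads
\[
\frac{\langle e(\theta_p),w(b)\rangle}{v_p}
=\frac{\langle e(\theta_{p'}),w(c)\rangle}{v_{p'}}.
\]
For the translation, $w(z)=(1,0)$ and $\langle e(\theta),w(z)\rangle=\sin\theta$.
For the rotation, $w(z)=(-y,x)$ and
$\langle e(\theta),w(z)\rangle=\langle z,n(\theta)\rangle$. These give the two
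equations in \eqref{eq:balance}.
\end{proof}

\subsection{Refraction law at boundary}

It remains to compute $m_p$ and $m_{p'}$ when the turn is made of circular arcs.

\begin{theorem}[refraction law, {\cite[Theorem 3.3]{SYF}}]\label{thm:main}
Consider a crossing of a minimum-time path that satisfies Assumption~\ref{ass}.
\begin{enumerate}
\item[a)] Suppose it has type $\L_p\C_{p-p'}\L_{p'}$, with segments of headings
$\theta_p$ and $\theta_{p'}$. Put $\Delta\theta_p=\theta^*-\theta_p$ and
$\Delta\theta_{p'}=\theta_{p'}-\theta^*$. Then
\begin{align}
\frac{v_p}{v_{p'}}&=\frac{\sin\theta_p}{\sin\theta_{p'}},\label{eq:law1}\\
\frac{r_p}{r_{p'}}
&=\frac{v_p}{v_{p'}}\,\frac{1-\cos\Delta\theta_{p'}}{1-\cos\Delta\theta_p}
=\frac{\sin\theta_p\,(1-\cos\Delta\theta_{p'})}
      {\sin\theta_{p'}\,(1-\cos\Delta\theta_p)},\label{eq:law2}
\end{align}
and none of the denominators vanishes.
\item[b)] If it has type $\L$ and $v_p\ne v_{p'}$, then its heading is a
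multiple of $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $\sigma=1$ for a clockwise turn and $\sigma=-1$ otherwise. For
$q\in\{p,p'\}$, the arc in $\P_q$ has center $\sigma r_qn(\theta^*)$. Its point
with heading $\theta$, and the height of that point, are
\begin{equation}\label{eq:arc}
z=\sigma r_q\bigl(n(\theta^*)-n(\theta)\bigr),\qquad
y=\sigma r_q(\sin\theta-\sin\theta^*).
\end{equation}
If $\sin\theta^*=\pm1$, then $y$ would have the same strict sign just before and
just after $O$. So the crossing is transversal and Lemma~\ref{lem:balance}
applies. The arc meets its segment at $\theta=\theta_q$, whence
\begin{equation}\label{eq:moment}
m_q=-\sigma r_q(1-\cos\Delta\theta_q).
\end{equation}
Thus \eqref{eq:balance} becomes
\begin{equation}\label{eq:product}
\frac{\sin\theta_p}{v_p}=\frac{\sin\theta_{p'}}{v_{p'}},\qquad
\frac{r_p(1-\cos\Delta\theta_p)}{v_p}
=\frac{r_{p'}(1-\cos\Delta\theta_{p'})}{v_{p'}}.
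\end{equation}
By convexity of the regions, the turn starts in $\{y<0\}$ and ends in $\{y>0\}$.
By \eqref{eq:arc}, $\sin\theta^*$ then lies strictly between $\sin\theta_p$ and
$\sin\theta_{p'}$. In particular $\cos\Delta\theta_q\ne1$ for both $q$. Also,
$\sin\theta_p$ and $\sin\theta_{p'}$ are not both zero, so by \eqref{eq:product}
neither is. Dividing gives \eqref{eq:law1} and \eqref{eq:law2}.

b) A segment passing from $\{y<0\}$ to $\{y>0\}$ is transversal.
Lemma~\ref{lem:balance} with $\theta_p=\theta_{p'}=\theta^*$ gives
$(1/v_p-1/v_{p'})\sin\theta^*=0$.
\end{proof}

We also recover the special case of equal angular velocity bounds from
\cite[Section 3.2]{SYF}.

\begin{corollary}
In Theorem~\ref{thm:main}a), if $v_p/r_p=v_{p'}/r_{p'}$, then
$\Delta\theta_p=\Delta\theta_{p'}$.
\end{corollary}

\begin{proof}
The two angles have the same sign and, by \eqref{eq:product}, the same cosine.
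Their absolute values lie in $(0,2\pi)$, since neither arc visits $O$ twice. So
they are equal or add up to $\pm2\pi$. The latter would give
$\sin\theta_p=\sin\theta_{p'}$, which was excluded above.
\end{proof}

\begin{remark}
Convexity was used only to divide in \eqref{eq:product}. For transversal
crossings satisfying Assumption~\ref{ass}, equations \eqref{eq:balance} and
\eqref{eq:product} hold for regions of any shape whose common boundary is
locally a $C^1$ graph $y=h(x)$ with $h(0)=h'(0)=0$. In the proof of the lemma,
translate by $(\eps,h(\eps))$ and use the monotonicity of $y-h(x)$ in place of
that of $y$.
\end{remark}

\subsection{Nonoptimal families of paths}

The second equation in \eqref{eq:balance} also excludes the following crossings,
which are among those considered in \cite[Section 3.3]{SYF}. A subscript names
the region containing the piece, and all pieces have positive length.

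\begin{corollary}[nonoptimal paths]
Under Assumption~\ref{ass}, a minimum-time path has no crossing of type
$\L_p\C_p\L_{p'}$ or $\L_p\C_{p'}\L_{p'}$, and no transversal crossing of type
$\L_p\C^{\pm}_p\C^{\mp}_{p'}\L_{p'}$.
\end{corollary}

\begin{proof}
Formula \eqref{eq:moment} holds for each arc with its own $\sigma$, and gives
$m_q\ne0$ because $0<|\Delta\theta_q|<2\pi$. In the first two types a segment has
$O$ as an end point, so the crossing is transversal and exactly one of
$m_p,m_{p'}$ is zero. In the last type they have opposite signs. Each case
contradicts \eqref{eq:balance}.
\end{proof}

\section{Validation of the Hypotheses}
\label{sec:validation}

\subsection{Comparison with the original statement}

Theorem 3.3 of \cite{SYF} assumes item (1) of Assumption~\ref{ass}, that the
path spends zero time on the boundaries, and that the far ends of the pieces lie
in $\P_p^\circ$ and $\P_{p'}^\circ$. These hypotheses imply item (2) unless one
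of the arcs is tangent to another edge of its region.

Indeed, at a boundary contact other than the crossing, the path is tangent to a
supporting line of its convex region. Such a contact cannot be a point of a
segment with an interior end, since the whole segment would lie in that line. So
it is on an arc. The line is not $y=0$, which both circles cut transversally by
the argument following \eqref{eq:arc}. In particular, no such contact exists
when the regions are two half-planes.

The proof in \cite{SYF} tacitly excludes these contacts. It passes to a hybrid
system with one switching line and no other constraint on the position
\cite[Lemma 3.1]{SYF}. We now show that an exclusion is needed.

\subsection{A turn that touches another edge}

Let
\[
\P_1=\{y\le0\},\quad \P_2=\bigl\{0<y\le1-\tfrac{\sqrt3}{2}\bigr\},\quad
\theta_1=\tfrac{\pi}{12},\quad\theta_2=\tfrac{7\pi}{12},\quad
v_q=\sin\theta_q,\quad r_q=1.
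\]
Let $\X$ consist of a segment with heading $\theta_1$, a clockwise unit arc from
heading $\theta_1$ to $\theta_2$ that passes through $O$ with heading
$\theta^*=\pi/3$, and a short segment with heading $\theta_2$. On the arc
$y=\sin\theta-\sqrt3/2$, so $\X$ touches the upper edge of $\P_2$ once, at
$\theta=\pi/2$, and ends in $\P_2^\circ$. Here $r_1=r_2$ and
$\Delta\theta_1=\Delta\theta_2=\pi/4$, but $v_1<v_2$. Hence \eqref{eq:law2}
fails. Yet $\X$ meets the three hypotheses just listed, and it is optimal.

\begin{proposition}
The path $\X$ is a minimum-time path.
\end{proposition}

\begin{proof}
We use the standard device of subtracting an exact differential from the cost.
Take any admissible path with the same end data, defined on $[0,T]$, and let $q$
denote its current region. By \eqref{eq:dyn},
$\cos(\theta-\theta_q)=\dot x+\dot y\cot\theta_q$. Since $q$ depends only on $y$,
the integral of this expression depends only on the end points. So $T$ differs
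by a fixed constant from
\[
K=\int_0^T\bigl(1-\cos(\theta-\theta_q)\bigr)\,dt .
\]
For $\X$ we have $K=G/v_1+G/v_2$, where $G=\int_0^{\pi/4}(1-\cos s)\,ds$. We show
that this value is a lower bound.

Regard headings modulo $2\pi$. The disjoint intervals $I_1=(-\pi/6,\pi/3)$ and
$I_2=(\pi/3,5\pi/6)$ consist of the headings within $\pi/4$ of $\theta_1$ and of
$\theta_2$. Let $t_1$ be the first time at which $\theta\notin I_1$, and let
$t_2\ge t_1$ be the last time at which $\theta\notin I_2$.

Since $\cos\theta_2<0$, there is a first time $\tau>t_1$ with $\cos\theta=0$. On
$[0,\tau]$ we have $|\frac{d}{dt}\sin\theta|\le v_q\cos\theta=\dot y$. Thus
$y-|\sin\theta|$ is nondecreasing there, and so it is at most
$y(\tau)-1\le-\sqrt3/2$. As $|\sin\theta|<\sqrt3/2$ on $I_1$, the path stays in
$\P_1$ during $[0,t_1)$. During this time $|\dot\theta|\le v_1$ and the heading
moves a distance $\pi/4$ from $\theta_1$, which contributes at least $G/v_1$ to
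$K$.

During $(t_2,T]$ the heading is closer to $\theta_2$ than to $\theta_1$. In
either region, the integrand is therefore at least $1-\cos(\theta-\theta_2)$,
and $|\dot\theta|\le v_2$. The heading moves from an end of $I_2$ to $\theta_2$,
which contributes at least $G/v_2$. The integrand is nonnegative on $[t_1,t_2]$,
so $K\ge G/v_1+G/v_2$.
\end{proof}

Intersecting both regions with a large square only removes competitors, and
gives the same example with bounded regions.

\section{Conclusion}

At a smooth crossing between two regions, with no other boundary contact, the
two equations of the refraction law express stationarity under a translation and
a rotation of the turn. The first is Snell's law. The second says that the
distances from the crossing point to the lines of the incoming and outgoing
segments are in the ratio of the speeds. The turning radii enter the law only
when these distances are written as $r_q(1-\cos\Delta\theta_q)$.

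\end{document}
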